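\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathsf{T}}
\allowdisplaybreaks

\title{Event-Triggered Communication of Gradients and Hessians:\\ Complexity Bounds and a Polynomial Gain over Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the communication that $n$ agents need to minimize the average of their convex objectives, each with an $M$-Lipschitz Hessian. The agents share a slotted broadcast channel. A local gradient costs $1$ to send, a local Hessian costs $m\ge1$, and silence and computation are free. Let $Q=MR^3/\varepsilon$, where $R$ bounds the distance to a solution and $\varepsilon$ is the accuracy. For $m\ge\sqrt n$, we give a deterministic event-triggered method of cost $\tO(nm+n^{4/7}m^{1/7}Q^{2/7})$. In sufficiently high dimension no trigger rule, even a randomized one, improves on this by more than logarithmic factors. We also determine, for every $m$, the dimension-free cost of polling methods, which choose or sample the agent that must reply. It is $\tT(nm+n^{4/7}\max\{m,n\}^{1/7}Q^{2/7})$. Hence, at high accuracy and up to logarithms, triggering beats every polling method by a factor $(n/\max\{m,\sqrt n\})^{1/7}$ when $m<n$, and gains nothing when $m\ge n$. For $m<\sqrt n$ our two event-triggered bounds do not match.
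\end{abstract}

\section{Introduction}
In decentralized learning and estimation, a network of agents minimizes a sum of private objectives, and communication is often the scarce resource. Second-order methods such as DQM \cite{dqm} use curvature to shorten this process, but Hessians are expensive to compute, invert and send.

Event-triggered communication lets an agent stay silent until its information has changed enough. It has been combined with ADMM \cite{coca}, gradient descent \cite{lag} and Newton's method \cite{n3pc}. In CC-DQM, Zhang, Yang and Xu \cite{ccdqm} use a trigger to schedule both the compressed messages and the Hessian updates, and they prove exact linear convergence. Results of this kind show that skipping messages preserves convergence. They do not say how many messages and Hessians are necessary. Nor do they say whether a trigger can outperform the simpler device of sampling agents at random.

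Sharp bounds are known in neighboring models without triggers. Lazy Hessian methods \cite{lazy,calen} minimize one function when a Hessian costs $m$ gradients. For convex problems, Zhang, Chen, Liu and Zhang \cite{zclz} attain the cost $\tO(m+m^{1/7}Q^{2/7})$ and give a nearly matching lower bound. If all agents answer every query, their method costs $\tO(nm+nm^{1/7}Q^{2/7})$. Sampled second-order oracles for convex finite sums, which correspond to polling with $m=1$, are treated nearly optimally in \cite{zcl} under individual smoothness and in \cite{tk} under average smoothness.

In this paper we ask for the least cost when the agents themselves decide whether to speak. Throughout, the local objectives are convex with Lipschitz Hessians, the channel is a shared broadcast channel, and messages are local derivatives at publicly known points. Our contributions are as follows.
\begin{itemize}
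\item We develop a deterministic event-triggered lazy Newton method, ET-LN. For $m\ge\sqrt n$ it costs $\tO(nm+n^{4/7}m^{1/7}Q^{2/7})$. This saves a factor $n^{3/7}$ in the accuracy-dependent term over full participation. No bound on the Hessians or on data heterogeneity is required.
\item We prove a matching lower bound in high dimension. It covers every trigger rule, including rules that encode information in the timing of silences.
\item We determine the dimension-free cost of polling for all $n$ and $m$, up to logarithms. For $m=1$ and $Q\ge n^3$, polling needs $\Omega(n^{5/7}Q^{2/7})$ messages, while ET-LN sends $\tO(n^{9/14}Q^{2/7})$. To our knowledge, this is the first proof that a triggered second-order method beats every sampling scheme in the worst case.
\end{itemize}
We claim no new rate for $n=1$, or for polling with $m=1$.

\section{Problem Setup}
The agents solve
\begin{equation}
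\min_{x\in\RR^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where only agent $i$ knows $f_i$. An $\varepsilon$-solution is a point with $F(x)\le\min F+\varepsilon$.

Time is divided into slots, and every message is heard by all agents. In each slot, the public history and a public random seed determine an agent $i$, a point $x$ and a message type. A \emph{vector message} is $(f_i(x),\nabla f_i(x))$ and costs $1$. A \emph{matrix message} also contains $\nabla^2f_i(x)$ and costs $m\ge1$. The output is a function of the public history and the seed.

\begin{definition}
In a \emph{polling} protocol the addressed agent must reply. In an \emph{event-triggered} protocol it may stay silent at no cost. Its decision may depend arbitrarily on the whole function $f_i$, the public history and private randomness.
\end{definition}

Polling includes periodic schedules and all adaptive or importance-weighted sampling of agents. On a graph with a connected dominating set of size $g$, a message can be flooded with $g+1$ local broadcasts. Our upper bounds therefore hold on such a graph with an extra factor $g+1$.

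We write $\|x\|_B^2=x^\tr Bx$. A bar denotes an average over agents. The symbols $\tO$, $\widetilde\Omega$ and $\tT$ hide a fixed power of $\log(2nQ)$, or of $\log(2nQT)$ when a parameter $T$ appears.

\section{Algorithm Development}\label{sec:alg}
ET-LN is organized in \emph{stages}, and each agent sends one Hessian per stage. A stage works on a closed ball $X$. Let $x^*$ be a fixed minimizer of $F$ on $X$, let $F^*=F(x^*)$, and define
\[
S(x)=\ip{\nabla F(x)}{x-x^*}\ge F(x)-F^*\ge0,\qquad x\in X.
\]
A stage receives $a\in X$ with $S(a)\le\eta$ and returns $a'\in X$ with $S(a')\le\eta/2$. It first replaces $f_i(x)$ by $f_i(a+(\eta/M)^{1/3}x)/\eta$. So we describe it in the normalized setting
\begin{equation}\label{eq:norm}
a=0,\qquad M=1,\qquad S(0)\le1,\qquad \operatorname{diam}X\le r,\quad r\ge1 .
\end{equation}

\textbf{Hessian update.} Each agent sends $H_i=\nabla^2f_i(0)$. For a parameter $K\ge1$, set
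\begin{equation}\label{eq:B}
P_i=H_i+KI,\qquad B=\frac1n\sum_iH_iP_i^{-1}H_i+\frac{2K}nI,\qquad D^2=10\Big(1+\frac rK\Big)+\frac{2Kr^2}n .
\end{equation}
The metric $B$ keeps the eigenvalues of $H_i$ above $K$ and suppresses the smaller ones. As in CC-DQM, an agent inverts one shifted Hessian and reuses it until the next update. ET-LN takes $K=\max\{1,\sqrt{n/r}\}$.

\textbf{Surrogate objective.} Let $J=\lceil\log_2r\rceil+1$ and $\theta=1/(16J)$. For $0\le j\le J$, put $t_j=1-(J-j)\theta$ and $c_j=2^{-j-1}$. Define
\begin{equation}\label{eq:g}
g_i(z)=\sum_{j=0}^J\frac{c_j}{t_j}\big(f_i(t_jz)-f_i(0)\big),\qquad G=\frac1n\sum_ig_i,\qquad \Phi(z)=G(z)+\frac{\|z\|_B^2}{8D^2}.
\end{equation}
Averaging along the ray makes the old Hessian $H_i$ control the curvature of $g_i$ far from the origin (Lemma~\ref{lem:curv}). Agent $i$ \emph{reports} at $z$ by sending vector messages at the $J+1$ points $t_jz$. A report determines the tangent plane of $g_i$ at $z$. We also fix
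\begin{equation}\label{eq:const}
A=3\theta^{-4/3},\quad \chi=32A,\quad L=n(1+r),\quad T_0=\lceil12D\rceil,\quad \delta_0=\frac1{10^4LD^2},\quad\delta=\frac{\delta_0}{4T_0^4}.
\end{equation}

\textbf{Event-triggered mechanism.} Given a center $y$ and a weight $\rho\ge1$, consider minimizing
\[
\Psi_\rho(z)=\Phi(z)+\frac\rho2\|z-y\|_B^2\quad\text{over }X.
\]
Each $g_i$ is publicly represented by an affine function $\ell_i\le g_i$. The \emph{current point} $z$ minimizes the model $\Psi_\rho-G+\bar\ell$ over $X$. Agent $i$ privately computes $\gamma_i=g_i(z)-\ell_i(z)$, $e_i=\nabla g_i(z)-\nabla\ell_i$, and its score
\begin{equation}\label{eq:score}
\pi_i=\max_{0\le\alpha\le1}\Big\{\alpha\gamma_i-\frac{\alpha^2}{2\rho}\|e_i\|_{P_i^{-1}}^2\Big\}.
\end{equation}
In an \emph{update} of agent $i$, the agent reports at $z$. Then $\ell_i$ is replaced by $(1-\alpha)\ell_i$ plus $\alpha$ times the tangent plane, with $\alpha$ maximizing \eqref{eq:score}, and $z$ is recomputed. Algorithm~\ref{alg} makes an update only when the score reaches a threshold.

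\begin{algorithm}[t]
\caption{Event-triggered proximal step with center $y$}\label{alg}
\begin{algorithmic}[1]
\State Let $z_0$ be the $B$-projection of $y$ onto $X$. All agents report at $z_0$.
\State Let $\ell_i$ be the tangent plane of $g_i$ at $z_0$, and $\rho_0$ the least power of two with $\rho_0\ge4L$.
\For{$\rho=\rho_0,\rho_0/2,\dots,1$} \Comment{one \emph{level} per value of $\rho$}
\For{$\mu=\rho,\rho/2,\dots$, down to the first value at most $\delta$}
\Repeat
\State The next agent $i$ in cyclic order computes $\pi_i$ at the current point.
\State If $\pi_i\ge\mu/\chi$, update agent $i$. Otherwise agent $i$ stays silent.
\Until{$n$ consecutive agents have been silent}
\EndFor
\EndFor
\State \Return the current point.
\end{algorithmic}
\end{algorithm}

\textbf{Acceleration.} We use the accelerated proximal point iteration twice. For a convex function $\psi$, a Euclidean norm and $x_{-1}=x_0$, it reads
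\begin{equation}\label{eq:app}
y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}),\qquad x_{k+1}\approx\arg\min_x\Big\{\psi(x)+\frac12\|x-y_k\|^2\Big\}.
\end{equation}
A stage applies \eqref{eq:app} to $\Phi$ on $X$, in the norm $\|\cdot\|_B$, with each step computed by Algorithm~\ref{alg}. It starts at $0$ and runs $\lceil\log_2(2/\delta_0)\rceil$ cycles of $T_0$ steps, resetting the momentum between cycles. It returns $t_0z$, where $z$ is the last iterate.

To \emph{solve a ball} $X$ to accuracy $\eta$, all agents send a matrix message at its center. The minimizer over $X$ of the resulting quadratic Taylor model is the first input. Stages are then run with error bounds $M(\operatorname{diam}X)^32^{-j}$, $j=0,1,\dots$, until the guaranteed bound is at most $\eta$.

Finally, ET-LN with parameter $T$ runs $T$ steps of \eqref{eq:app} from $x_0=0$. Here the norm is the standard one, $\psi=F/\lambda$ and $\lambda=\varepsilon T^2/(8R^2)$. In step $k$, the term $\frac\lambda2\|x-y_k\|^2$ is added to every $f_i$, and a ball of radius $\varrho$ is always solved to accuracy $\lambda\varrho^2/32$.
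\begin{enumerate}
\item Solve the balls centered at $y_k$ with radii $\varrho_0,2\varrho_0,4\varrho_0,\dots$, where $\varrho_0=R/T^2$. Stop when the answer lies within half the radius of $y_k$.
\item While the last radius exceeds $\varrho_0$, divide it by $4$ and solve the ball centered at the last answer.
\end{enumerate}
The last answer is $x_{k+1}$.

\textbf{Polling variant.} Take $K=\max\{1,n^{3/7}r^{-2/7}\}$, and replace the threshold loop of each level by the following. Make $n$ updates, each of an agent drawn with probability proportional to $u_i=1+\Lambda_i^\circ/\rho$. Then let all agents report, and repeat unless $\bar\gamma\le\delta$. At the first level, $\Lambda_i^\circ=1+r$. At later levels, $\Lambda_i^\circ=\Lambda_i(z^\circ)$, where $z^\circ$ is the last point of the previous level. The quantity $\Lambda_i$ is defined in Lemma~\ref{lem:curv} and is computed from reported values.

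Several ingredients are classical. The iteration \eqref{eq:app} is due to G\"uler \cite{guler}. We use it as in Catalyst \cite{catalyst}, together with the summability of steps exploited in \cite{ms}. The affine models are those of SDCA and MISO \cite{sdca,miso}, and the trigger is a thresholded greedy choice among them. What the method adds is the pairing of \eqref{eq:B} with \eqref{eq:g}. Under this pairing, the number of updates depends only on the \emph{average} curvature that the old Hessians fail to explain, and that average is bounded by the objective value.

\section{Convergence Results}
\begin{assumption}\label{as:f}
Each $f_i:\RR^d\to\RR$ is convex and twice differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|$ in spectral norm.
\end{assumption}
\begin{assumption}\label{as:R}
$F$ has a minimizer of norm at most $R$. The numbers $M$, $R$ and $\varepsilon$ are known, and $Q=MR^3/\varepsilon\ge1$.
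\end{assumption}

We first give the guarantee for event-triggered communication.

\begin{theorem}\label{th:et}
Under Assumptions \ref{as:f} and \ref{as:R}, for every $d$ and every integer $T\ge1$, ET-LN deterministically returns an $\varepsilon$-solution. It sends $\tO(nT)$ matrix messages and $\tO(N)$ vector messages in $\tO(nN)$ slots, where
\[
N=nT+n^{3/4}Q^{1/4}T^{1/8}+n^{1/2}Q^{1/3}T^{-1/6}.
\]
\end{theorem}

\begin{theorem}\label{th:poll}
Under Assumptions \ref{as:f} and \ref{as:R}, the polling variant with a suitable $T$ returns an $\varepsilon$-solution almost surely. Its expected cost is $\tO(nm+n^{4/7}\max\{m,n\}^{1/7}Q^{2/7})$.
\end{theorem}

The next result limits all protocols.

\begin{theorem}\label{th:low}
Let $n\ge1$, $m\ge1$ and $Q\ge1$. Consider an event-triggered protocol with at most $Z$ slots and cost at most $C$. Suppose that it returns an $\varepsilon$-solution with probability at least $2/3$ on every $d$-dimensional instance satisfying Assumptions \ref{as:f} and \ref{as:R}. If $d$ exceeds a fixed polynomial in $n,m,Q,Z$, then
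\[
C=\Omega\big(nm+n^{4/7}m^{1/7}Q^{2/7}\big).
\]
If it is a polling protocol, then also $C=\Omega(n^{5/7}Q^{2/7})$.
\end{theorem}

Let $\mathsf E$ be the infimum of the costs with which event-triggered protocols succeed with probability $2/3$ in every dimension, using a number of slots bounded independently of $d$. Define $\mathsf P$ in the same way for polling.

\begin{corollary}\label{cor:main}
Under Assumptions \ref{as:f} and \ref{as:R},
\begin{align*}
\mathsf P&=\tT\big(nm+n^{4/7}\max\{m,n\}^{1/7}Q^{2/7}\big)&&\text{for all }m\ge1,\\
\mathsf E&=\tT\big(nm+n^{4/7}m^{1/7}Q^{2/7}\big)&&\text{for }m\ge\sqrt n,\\
\mathsf E&=\tO\big(nm+n^{3/4}Q^{1/4}+n^{9/14}Q^{2/7}\big)&&\text{for }m<\sqrt n .
\end{align*}
Put $\hat m=\max\{m,\sqrt n\}$. If $m\le n$ and $Q\ge n^{3/2}\hat m^3$, then $\mathsf P/\mathsf E=\widetilde\Omega((n/\hat m)^{1/7})$. If $m\ge n$, then $\mathsf P/\mathsf E=\tO(1)$.
\end{corollary}

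The gap has a simple source. The next useful piece of information may be held by one unknown agent. Polling must search for that agent, while a trigger lets it announce itself. Once a Hessian costs $n$ vectors, the search is no longer the dominant expense.

\begin{corollary}\label{cor:sc}
Suppose in addition that $F$ is $v$-strongly convex and $m\ge\sqrt n$. After $k$ restarts, ET-LN is within distance $2^{-k}R$ of the minimizer. Its cost is $\tO(nmk+n^{4/7}m^{1/7}(MR/v)^{2/7})$, with logarithms in $n$ and $2+MR/v$ only.
\end{corollary}

These results have limits. For $m<\sqrt n$ we fall short of a matching bound: at $m=1$ and large $Q$, the exponent of $n$ is only located in $[4/7,9/14]$. The lower bounds need high dimension and treat $m$ as a price independent of $d$, as in the lazy Hessian literature. Messages are exact, so bit compression is not addressed. Silent agents still evaluate gradients, and the method has not been tested numerically.

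\begin{thebibliography}{99}\small
\bibitem{dqm} A. Mokhtari, W. Shi, Q. Ling, A. Ribeiro. DQM: Decentralized quadratically approximated alternating direction method of multipliers. \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem{coca} Y. Liu, W. Xu, G. Wu, Z. Tian, Q. Ling. Communication-censored ADMM for decentralized consensus optimization. \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{lag} T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. \emph{NeurIPS}, 2018.
\bibitem{n3pc} R. Islamov, X. Qian, S. Hanzely, M. Safaryan, P. Richt\'arik. Distributed Newton-type methods with communication compression and Bernoulli aggregation. arXiv:2206.03588.
\bibitem{ccdqm} Z. Zhang, S. Yang, W. Xu. Decentralized ADMM with compressed and event-triggered communication. arXiv:2301.09981.
\bibitem{lazy} N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.
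\bibitem{calen} L. Chen, C. Liu, L. Luo, J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. \emph{COLT}, 2026.
\bibitem{zclz} X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
\bibitem{zcl} X. Zhang, L. Chen, Z. Li, J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040.
\bibitem{tk} A. Tsedenov, D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495.
\bibitem{guler} O. G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.}, 1992.
\bibitem{catalyst} H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{ms} R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 2013.
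\bibitem{sdca} S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 2013.
\bibitem{miso} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 2015.
\bibitem{glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 1963.
\bibitem{ass} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 2019.
\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ekz} N. Emmenegger, R. Kyng, A. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. \emph{AISTATS}, 2022.
\end{thebibliography}

\newpage
\appendix
\centerline{\bf\Large Supplementary Material}

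\section{Preparation for the Proof}
Except in Lemma~\ref{lem:app}, this section uses the normalization \eqref{eq:norm}. Each $g_i$ is convex with a $1$-Lipschitz Hessian. Since $0\le F(0)-F^*\le1$, $t_j\ge15/16$ and $\sum_jc_j<1$, we have $\Phi\ge G\ge-16/15$ on $X$. Also $\Phi(0)=0$.

The scalar inequality $h+K\le h^2/(h+K)+2K$, for $h\ge0$, gives
\begin{equation}\label{eq:PB}
P_i\preceq nB .
\end{equation}
On $X$ we have $\nabla^2g_i\preceq H_i+rI\preceq(1+r)P_i$. Hence $\nabla^2G\preceq LB$ and $\nabla^2\Phi\preceq2LB$ on $X$.

The first lemma bounds the curvature that the old Hessians do not explain.

\begin{lemma}\label{lem:curv}
For $j<J$, put $\sigma_j=\theta/t_{j+1}$ and
\[
\Gamma_{ij}(z)=\sigma_jf_i(0)+(1-\sigma_j)f_i(t_{j+1}z)-f_i(t_jz)\ge0 .
\]
Let $\Gamma_i=\sum_{j<J}c_j\Gamma_{ij}$ and $\Lambda_i=A(1+\Gamma_i^{1/3}/K)$. Then for $z\in X$,
\[
\nabla^2g_i(z)\preceq\Lambda_i(z)P_i,\qquad \bar\Lambda(z)\le A\big(1+(2G(z)+4)^{1/3}\big).
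\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_j$, $w=t_jz$ and $w'=t_{j+1}z$. Then $w\pm h=\sigma(\pm h/\sigma)+(1-\sigma)w'$ for every $h$. Convexity and Taylor's formula at $0$ give
\[
f_i(w+h)+f_i(w-h)\le2\sigma f_i(0)+\frac{h^\tr H_ih}\sigma+\frac{\|h\|^3}{3\sigma^2}+2(1-\sigma)f_i(w').
\]
The left side is at least $2f_i(w)+h^\tr\nabla^2f_i(w)h-\|h\|^3/3$. Therefore
\[
h^\tr\big(\nabla^2f_i(w)-H_i/\sigma\big)h\le2\Gamma_{ij}+\frac{2\|h\|^3}{3\sigma^2}.
\]
Take $\|h\|^3=\sigma^2\Gamma_{ij}$, or let $h\to0$ if $\Gamma_{ij}=0$. Since $\sigma\ge\theta$, we get $\nabla^2f_i(t_jz)\preceq H_i/\theta+A\Gamma_{ij}^{1/3}I$. For $j=J$, we use $c_J\nabla^2f_i(z)\preceq c_JH_i+I$, which holds because $c_Jr\le1$. Summing and applying Jensen's inequality,
\[
\nabla^2g_i(z)\preceq H_i/\theta+(1+A\Gamma_i^{1/3})I\preceq\Lambda_iP_i .
\]
The average of $\Gamma_{ij}$ over $i$ is at most $1+F(t_{j+1}z)-F^*$. As $c_j=2c_{j+1}$,
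\[
\bar\Gamma\le1+2\sum_{j=0}^J\frac{c_j}{t_j}\big(F(t_jz)-F^*\big)\le2G(z)+4 .
\]
Jensen's inequality and $K\ge1$ give the second claim.
\end{proof}

Next we show that the solution is close in the metric $B$, however large the Hessians are. The first step is Glaeser's argument \cite{glaeser}, applied to a Bregman divergence.

\begin{lemma}\label{lem:dist}
$\|x^*\|_B\le D$.
\end{lemma}
\begin{proof}
Put $u=x^*$, $q_i=\nabla f_i(u)-\nabla f_i(0)$ and $s_i=\ip{q_i}u\ge0$. Optimality of $u$ on $X$ gives $\ip{\nabla F(u)}u\le0$, so $\bar s\le S(0)\le1$.

The function $\mathcal D(h)=f_i(h+u)-f_i(h)-\ip{\nabla f_i(h)}u$ is nonnegative. It satisfies $\mathcal D(0)\le s_i$ and $\nabla\mathcal D(0)=q_i-H_iu$. Moreover,
\[
\nabla\mathcal D(h)-\nabla\mathcal D(0)=\int_0^1\big(\nabla^2f_i(u+th)-\nabla^2f_i(th)\big)h\,dt-\big(\nabla^2f_i(h)-H_i\big)u
\]
has norm at most $2r\|h\|$. Thus $0\le s_i+\ip{q_i-H_iu}h+r\|h\|^2$ for all $h$. Minimizing over $h$ gives $\|q_i-H_iu\|^2\le4rs_i$.

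Also $q_i=\tilde Hu$, where $\tilde H=\int_0^1\nabla^2f_i(tu)\,dt$ satisfies $0\preceq\tilde H\preceq(1+r/K)P_i$. Hence $\|q_i\|^2_{P_i^{-1}}\le(1+r/K)s_i$, and
\[
\|H_iu\|^2_{P_i^{-1}}\le2(1+r/K)s_i+8rs_i/K\le10(1+r/K)s_i .
\]
Average over $i$ and add $2K\|u\|^2/n$.
\end{proof}

\begin{lemma}\label{lem:half}
If $z\in X$ and $\Phi(z)\le\min_X\Phi+\delta_0$, then $S(t_0z)\le1/2$.
\end{lemma}
\begin{proof}
We have $\|z\|_B^2/(8D^2)=\Phi(z)-G(z)\le2$, so $\|z-x^*\|_B\le5D$. Comparing $z$ with $z+t(x^*-z)$, for $0<t\le1$, gives
\[
\ip{\nabla\Phi(z)}{z-x^*}\le\delta_0/t+25tLD^2 .
\]
The right side equals $1/10$ for $t=1/(500LD^2)$.

Now $\nabla\Phi(z)=\sum_jc_j\nabla F(t_jz)+Bz/(4D^2)$, and $\ip{Bz}{z-x^*}\ge-\|x^*\|_B^2/4\ge-D^2/4$. Convexity gives $\ip{\nabla F(t_jz)}{t_jz}\ge F(t_jz)-F(0)\ge-1$. Therefore
\[
\ip{\nabla F(t_jz)}{z-x^*}\ge S(t_jz)-\frac{1-t_j}{t_j}\ge S(t_jz)-\frac1{15}.
\]
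Since $S\ge0$ on $X$ and $c_0=1/2$, we obtain $\frac12S(t_0z)\le\frac1{10}+\frac1{16}+\frac1{15}<\frac14$.
\end{proof}

We need the following form of the standard analysis of \eqref{eq:app}.

\begin{lemma}\label{lem:app}
Let $\psi$ be closed and convex, with minimum $\psi^*$ attained at $\hat x$, and let $\|x_0-\hat x\|\le R_0$. Run $T$ steps of \eqref{eq:app}, each with error at most $\delta'\le R_0^2/(4T^4)$ in objective value. Let $p_k$ be the exact minimizer in step $k$.
\begin{enumerate}
\item[(a)] $\psi(x_T)-\psi^*\le8R_0^2/T^2$ and $\sum_{k<T}(k+2)^2\|p_k-y_k\|^2\le36R_0^2$.
\item[(b)] After any $k\le T$ such steps,
\[
\psi(x_k)-\psi^*+\frac12\|x_k-x_{k-1}\|^2+\frac12\sum_{l<k}\|x_{l+1}-y_l\|^2\le2\big(\psi(x_0)-\psi^*+2T^2\delta'\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\kappa=1/(2T)$, so that $(1-\kappa)^{-T}\le2$. Strong convexity gives $\|x_{k+1}-p_k\|^2\le2\delta'$. For every $u$,
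\[
\|u-p_k\|^2\ge(1-\kappa)\|u-x_{k+1}\|^2-(\kappa^{-1}-1)\|x_{k+1}-p_k\|^2 .
\]
Using strong convexity again,
\begin{equation}\label{eq:three}
\psi(x_{k+1})+\frac12\|x_{k+1}-y_k\|^2+\frac{1-\kappa}2\|u-x_{k+1}\|^2\le\psi(u)+\frac12\|u-y_k\|^2+2T\delta' .
\end{equation}
For (b), take $u=x_k$, note that $\|x_k-y_k\|\le\|x_k-x_{k-1}\|$, and iterate.

For (a), let $\tau_k=2/(k+2)$ and $w_k=x_{k-1}+\frac{k+1}2(x_k-x_{k-1})$. Take $u=(1-\tau_k)x_k+\tau_k\hat x$. Then $u-y_k=\tau_k(\hat x-w_k)$ and $u-x_{k+1}=\tau_k(\hat x-w_{k+1})$. Define $\mathcal V_0=\frac12\|x_0-\hat x\|^2$ and, for $k\ge1$,
\[
\mathcal V_k=\frac{(k+1)^2}4(\psi(x_k)-\psi^*)+\frac12\|w_k-\hat x\|^2+\sum_{l<k}\frac{(l+2)^2}8\|x_{l+1}-y_l\|^2 .
\]
Dividing \eqref{eq:three} by $\tau_k^2$ gives $(1-\kappa)\mathcal V_{k+1}\le\mathcal V_k+2T^3\delta'$. Thus $\mathcal V_T\le2R_0^2$. Both claims follow, the second by $\|p_k-y_k\|^2\le2\|x_{k+1}-y_k\|^2+4\delta'$.
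\end{proof}

We now analyze the trigger. Let $V_\rho$ and $p_\rho$ be the minimum and the minimizer of $\Psi_\rho$ on $X$, and put $\omega=\|p_1-y\|_B$. We assume $V_1\le5$, which is verified in Lemma~\ref{lem:stage}. Then $\omega^2\le14$. For $\rho\ge1$,
\begin{equation}\label{eq:V}
\|p_\rho-y\|_B\le\omega,\qquad V_\rho\le V_1+(\rho-1)\omega^2/2\le7\rho .
\end{equation}
Let $W$ be the minimum of the model, and call $E=V_\rho-W$ the \emph{deficit}. The model lies below $\Psi_\rho$ and is $\rho$-strongly convex in $\|\cdot\|_B$. So at the current point $z$,
\begin{equation}\label{eq:E}
\frac\rho2\|z-p_\rho\|_B^2\le E\le\bar\gamma,\qquad G(z)\le\Psi_\rho(z)=W+\bar\gamma\le V_\rho+\bar\gamma .
\end{equation}

\begin{lemma}\label{lem:score}
Suppose $V_1\le5$.
\begin{enumerate}
\item[(a)] An update of agent $i$ reduces $E$ by at least $\pi_i/n$. In particular, $\pi_i\le nE$.
\item[(b)] If $\nabla^2g_i(z)\preceq\Lambda P_i$, then $\pi_i\ge\gamma_i\big/\big(2+6(\Lambda+\gamma_i^{1/3}/K)/\rho\big)$.
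\item[(c)] $\max_i\pi_i\ge\min\{\bar\gamma,\rho\}/\chi$.
\item[(d)] If all earlier levels ended with $\bar\gamma\le\delta$, then level $\rho$ starts with $E\le3\delta+2\rho\omega^2\le31\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $X$ the old model is at least $W+\frac\rho2\|x-z\|_B^2$. The update adds $\frac\alpha n(\gamma_i+\ip{e_i}{x-z})$ to it. Minimize over $x$, and use $B^{-1}\preceq nP_i^{-1}$ from \eqref{eq:PB}.

(b) We may assume $\gamma_i>0$. Put $\Lambda'=\Lambda+\gamma_i^{1/3}/K$. Since $g_i\ge\ell_i$ on all of $\RR^d$,
\[
0\le\gamma_i-\ip{e_i}h+\frac\Lambda2\|h\|_{P_i}^2+\frac16\|h\|^3\qquad\text{for all }h .
\]
Take $h$ in the direction $P_i^{-1}e_i$, with $\|h\|_{P_i}^2=\gamma_i/\Lambda'$. Then $\|h\|^2\le\gamma_i/(K\Lambda')\le\gamma_i^{2/3}$. It follows that $\|e_i\|_{P_i^{-1}}^2\le(5/3)^2\Lambda'\gamma_i\le3\Lambda'\gamma_i$. Now take $\alpha=1/(1+3\Lambda'/\rho)$ in \eqref{eq:score}.

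(c) Use (b) with $\Lambda=\Lambda_i(z)$, and let $t=\max\{1,\bar\gamma/\rho\}$. By \eqref{eq:V} and \eqref{eq:E}, $2G(z)+4\le20\rho t$. By Lemma~\ref{lem:curv}, the denominators in (b) have average at most $2+6(A+3At+t)\le\chi t$. Hence $\bar\gamma\le\chi t\max_i\pi_i$.

(d) At the first level, $E\le\bar\gamma\le\frac L2\|z-z_0\|_B^2$. As $z_0$ is the projection of $y$, we have $\|p_\rho-z_0\|_B\le\omega$. So \eqref{eq:E} gives $E\le L(2E/\rho+\omega^2)$, and $\rho\ge4L$ gives $E\le\rho\omega^2/2$.

Now let level $2\rho$ end at $z^\circ$ with model minimum $W^\circ$. Then $\|z^\circ-y\|_B\le\omega+\sqrt{\delta/\rho}$. On $X$, the new model is at least
\[
W^\circ+\rho\|x-z^\circ\|_B^2-\frac\rho2\|x-y\|_B^2\ge W^\circ-\rho\|z^\circ-y\|_B^2 .
\]
Since $V_\rho\le V_{2\rho}\le W^\circ+\delta$, the new deficit is at most $3\delta+2\rho\omega^2$.
\end{proof}

\section{Proof of Theorem \ref{th:et} and Theorem \ref{th:poll}}
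In the next two lemmas, the hidden logarithms are in $n$ and $r$.

\begin{lemma}\label{lem:prox}
Suppose $V_1\le5$. Algorithm~\ref{alg} returns a $\delta$-minimizer of $\Psi_1$ on $X$, using $\tO(n)$ vector messages and $\tO(n^2)$ slots. The polling variant does so almost surely, with $\tO(n(1+h/K))$ vector messages in expectation, where $h=3\sqrt{n/K}\,(\omega+\sqrt\delta)$.
\end{lemma}
\begin{proof}
\emph{Triggers.} When the loop with threshold $\mu/\chi$ ends, all scores are below that threshold at the same point. Since $\mu\le\rho$, Lemma~\ref{lem:score}(c) gives $E\le\bar\gamma<\mu$. Together with part (d), this shows that every such loop starts with $E\le31\mu$. By part (a), the loop makes at most $31\chi n$ updates. At most $n$ silent turns follow each update or the start of a loop. There are $\tO(1)$ loops, and a turn takes $J+1$ slots. At the end $\rho=1$ and $\bar\gamma\le\delta$, so \eqref{eq:E} gives the stated accuracy.

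\emph{Polling.} Fix a level. The deficit never increases within it. By Lemma~\ref{lem:score}(d) and \eqref{eq:E}, its points satisfy $\|z-y\|_B\le3(\omega+\sqrt\delta)$, and also $nE/\rho\le Kh^2$.

After the first level, $\|z^\circ-y\|_B\le\omega+\sqrt\delta$. Since $B\succeq(2K/n)I$, we get $\|z-z^\circ\|\le h$. Thus at every level
\[
\nabla^2g_i(z)\preceq(\Lambda_i^\circ+h/K)P_i .
\]
We also have $\bar u\le6A$. At the first level this follows from $1+r\le\rho$. At later levels it follows from $G(z^\circ)\le15\rho$ and Lemma~\ref{lem:curv}.

By Lemma~\ref{lem:score}(b),
\[
u_i\pi_i\ge\frac{\gamma_i}{6\big(1+h/K+(\gamma_i/\rho)^{1/3}/K\big)}\ge\frac{\min\{\gamma_i,nE\}}{12(1+h/K)} .
\]
For the second inequality, note that the middle expression increases with $\gamma_i$, and that $(nE/\rho)^{1/3}/K\le(h/K)^{2/3}\le1+h/K$.

Since $\bar\gamma\ge E$, we have $\sum_i\min\{\gamma_i,nE\}\ge nE$. So one random update reduces $E$, in conditional expectation, by at least
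\[
\sum_i\frac{u_i}{n\bar u}\,\frac{\pi_i}n\ge\frac E{72An(1+h/K)} .
\]
Once $E<\delta/(\chi n)$, parts (a) and (c) of Lemma~\ref{lem:score} give $\bar\gamma<\delta$, and the next test ends the level. Markov's inequality bounds the expected number of updates by $O(An(1+h/K)\log(\chi n\rho/\delta))$. The tests at most double the number of reports.
\end{proof}

\begin{lemma}\label{lem:stage}
A stage returns a point with $S\le1/2$ and uses $n$ matrix messages. With triggers, it uses $\tO(n+n^{3/4}r^{3/4}+n^{1/2}r)$ vector messages. With polling, it uses $\tO(n+n^{5/7}r^{6/7}+n^{1/2}r)$ vector messages in expectation.
\end{lemma}
\begin{proof}
Suppose a cycle starts with optimality gap at most $\Delta\in[\delta_0,2]$. For the first cycle we may take $\Delta=2$. The function $\Phi$ is $1/(4D^2)$-strongly convex in $\|\cdot\|_B$, so Lemma~\ref{lem:app} applies with $R_0^2=8D^2\Delta$.

The right side in part (b) is at most $5$, and $\min_X\Phi\le0$. By induction on $k$, the subproblem with center $y_k$ therefore has
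\[
V_1\le\Phi(x_k)+\tfrac12\|x_k-y_k\|_B^2\le5 ,
\]
so Lemma~\ref{lem:prox} solves it. By part (a), the cycle ends with gap at most $64D^2\Delta/T_0^2\le\Delta/2$. After all cycles, Lemma~\ref{lem:half} applies.

With triggers, the stage sends $\tO(nD)$ vector messages. The choice $K=\max\{1,\sqrt{n/r}\}$ gives $D^2=O(1+r^{3/2}n^{-1/2}+r^2/n)$, as required.

With polling, let $\omega_k$ be the value of $\omega$ in step $k$. Lemma~\ref{lem:app}(b) gives $\sum_k\omega_k^2\le21$ in every cycle, whatever the random choices. Hence $\sum_k(\omega_k+\sqrt\delta)=O(\sqrt D)$, and the expected number of messages is $\tO(nD+n\sqrt{nD/K^3})$.

For $K=\max\{1,n^{3/7}r^{-2/7}\}$ we have $DK^3\ge rK^{7/2}n^{-1/2}\ge n$. So the expected number is $\tO(nD)$. Finally, $r/K\le(r^3/n)^{3/7}$ and $Kr^2/n\le r^2/n+(r^3/n)^{4/7}$. Thus $D^2=O(1+(r^3/n)^{4/7}+r^2/n)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:et} and \ref{th:poll}]
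We return to the original scaling.

\emph{One ball.} Let $X$ have diameter $w$, and let $a$ minimize over $X$ the quadratic Taylor model at the center. The gradient of the model at $a$ has a nonpositive inner product with $a-x^*$. It differs from $\nabla F(a)$ by at most $Mw^2/8$. Hence $S(a)\le Mw^3$, as the first stage requires.

To reach accuracy $\eta$, put $q=1+Mw^3/\eta$. There are $O(\log2q)$ stages, each with $r\le q^{1/3}$. By Lemma~\ref{lem:stage}, they use $O(n\log 2q)$ matrix messages. Up to logarithms in $n$ and $q$, the number of vector messages is
\begin{equation}\label{eq:ball}
n+n^{3/4}q^{1/4}+n^{1/2}q^{1/3}\quad\text{(triggers)},\qquad n+n^{5/7}q^{2/7}+n^{1/2}q^{1/3}\quad\text{(polling)}.
\end{equation}

\emph{One outer step.} The objective $F+\frac\lambda2\|\cdot-y_k\|^2$ is $\lambda$-strongly convex, and its components satisfy Assumption~\ref{as:f}. Let $p_k$ be its minimizer. The answer on a ball of radius $\varrho$ lies within $\varrho/4$ of the minimizer on that ball, and $q=1+256M\varrho/\lambda$.

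When the doubling stops, the minimizer on the ball is interior, so it equals $p_k$. The doubling stops at the latest when $\varrho\ge4\|p_k-y_k\|$. All later balls contain $p_k$. The final error for $\psi=F/\lambda$ is therefore at most $\varrho_0^2/32\le R^2/(4T^4)$. Lemma~\ref{lem:app}(a) now gives $F(x_T)-\min F\le8\lambda R^2/T^2=\varepsilon$.

\emph{Summation.} Put $d_k=(\varrho_0+\|p_k-y_k\|)/R$. By Lemma~\ref{lem:app}(a), $\sum_{k<T}(k+2)^2d_k^2=O(1)$. Step $k$ solves $O(\log2T)$ balls, each with $q\le q_k=O(1+Qd_k/T^2)$. For $\beta\in\{1/4,2/7,1/3\}$, H\"older's inequality gives
\[
\sum_{k<T}d_k^\beta\le\Big(\sum_{k<T}(k+2)^2d_k^2\Big)^{\beta/2}\Big(\sum_{k<T}(k+2)^{-2\beta/(2-\beta)}\Big)^{1-\beta/2}=O(T^{1-3\beta/2}).
\]
Thus $\sum_k(q_k-1)^\beta=O(Q^\beta T^{1-7\beta/2})$, where we take $q_k-1=O(Qd_k/T^2)$. Substituting into \eqref{eq:ball} gives the message counts of Theorem~\ref{th:et}. The slot count follows from Lemma~\ref{lem:prox}.

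For polling, the same substitution gives the expected cost
\[
\tO\big(nmT+n^{5/7}Q^{2/7}+n^{1/2}Q^{1/3}T^{-1/6}\big).
\]
Taking $T=\lceil(Qn^{-3/2}m^{-3})^{2/7}\rceil$ proves Theorem~\ref{th:poll}.
\end{proof}

\section{Proof of Theorem \ref{th:low}}
The construction starts from the cubic chain of \cite{ass}. A chain that separates gradient information from Hessian information is given in \cite{zclz}. Independent copies and hidden owners are standard tools for finite sums \cite{ws,ekz}. We add random orthogonal links, which make the failure probability small enough for a union bound over all patterns of silence.

\textbf{The chain.} Fix integers $T\ge1$ and $b\ge2$, a radius $R_1$, and large integers $k$ and $d'\ge kb$. Split $x\in\RR^{Td'}$ into $T$ blocks $x^{(j)}\in\RR^{d'}$. Draw independent uniformly random isometries $U_j:\RR^{kb}\to\RR^{d'}$ and orthogonal $k\times k$ matrices $O_{j,l}$, for $1\le l<b$. Write $U_j^\tr x^{(j)}=(x_{j,1},\dots,x_{j,b})$ with $x_{j,l}\in\RR^k$.

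Let $u_{j,1}$ be a fixed unit vector, and let $u_{j,l+1}=O_{j,l}u_{j,l}$. Define
\[
a=\frac{R_1}{\sqrt{Tb}},\qquad\zeta=\frac a{4T\sqrt b},\qquad\xi_0=a,\qquad\xi_j(x)=\ip{u_{j,b}}{x_{j,b}},
\]
\[
w_j(x)=\Big(x_{j,1}-\xi_{j-1}(x)u_{j,1},\ (x_{j,l+1}-O_{j,l}x_{j,l})_{l<b}\Big),\qquad\phi_j(x)=\big(\|w_j(x)\|-\zeta\big)_+^3 .
\]
All $w_j$ vanish at the point $\hat x$ of norm $R_1$ with $\hat x_{j,l}=au_{j,l}$.

The linear part of $(w_1,\dots,w_T)$ has norm at most $2$. The function $w\mapsto(\|w\|-\zeta)_+^3$ is convex, and its Hessian is Lipschitz with an absolute constant. Hence every sum of distinct $\phi_j$ is convex with a $c_1$-Lipschitz Hessian, for an absolute $c_1$.

Projecting the entries of $w_j$ onto the vectors $u_{j,l}$ gives $|\xi_j-\xi_{j-1}|\le\sqrt b\,\|w_j\|$. So $|\xi_T(x)|\le a/2$ implies $\frac1T\sum_j\|w_j(x)\|\ge2\zeta$. By Jensen's inequality,
\begin{equation}\label{eq:gap}
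|\xi_T(x)|\le a/2\quad\Longrightarrow\quad\sum_j\phi_j(x)\ge T\zeta^3=\frac{R_1^3}{64\,T^{7/2}b^3}.
\end{equation}

\textbf{Distant queries.} Let $f$ be $1/c_1$ times a sum of distinct $\phi_j$. Fix a smooth convex function $\sigma$ with $\sigma(t)=0$ for $t\le-1$ and $\sigma(t)=t$ for $t\ge1$. Put
\[
\varphi(x)=(\|x\|-R_1)_+^3-R_1^3,\qquad\tilde f=\varphi+R_1^3\,\sigma\big((f-\varphi)/R_1^3\big).
\]
This expression is convex and nondecreasing in $(f,\varphi)$. So $\tilde f$ is convex, and $\tilde f\ge f$.

The function $f$ vanishes to second order at $\hat x$, so $0\le f\le(\|x\|+R_1)^3/6$. Therefore $\tilde f=f$ for $\|x\|\le R_1$, and $\tilde f=\varphi\ge26R_1^3$ for $\|x\|\ge4R_1$. After scaling to $R_1=1$, the functions $f$ and $\varphi$ and their first two derivatives are bounded by absolute constants on $\|x\|\le5$. Hence $\nabla^2\tilde f$ is $c_2$-Lipschitz for an absolute $c_2$.

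A message for $\tilde f$ at $x$ is determined by the same message for $f$. If $\|x\|>4R_1$, it is known in advance. Outputs of such norm already have a large error. We may thus ignore points of norm above $4R_1$ when using $\tilde f$.

\textbf{A disclosure game.} The state is a pair $(j,l)$ with $l<b$, and it starts at $(1,1)$. The matrix $U_j$ is disclosed when block $j$ is entered. In each move the player submits a point $x$ and declares the move idle or active. An idle move discloses nothing. An active move does the following, in order.
\begin{enumerate}
\item It discloses $O_{j,l'}x_{j,l'}$ and $O_{j,l'}^\tr x_{j,l'+1}$ for all $l<l'<b$.
\item It discloses $O_{j,l}$.
\item It moves the state to $(j,l+1)$, or to $(j+1,1)$ if $l+1=b$.
\end{enumerate}
The game ends after $T(b-1)$ active moves. A shorter play is completed by active moves at $0$.

\begin{lemma}\label{lem:game}
Let $\kappa,\nu\in(0,1)$, and consider a player making at most $N_0$ moves. There are $k$ and $d'$, polynomial in $T,b,N_0,1/\kappa$ and $\log(1/\nu)$, for which the following holds with probability at least $1-\nu$. Every point $x$ submitted in any block $j$ satisfies
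\[
|\xi_j(x)|\le\kappa\|x_{j,b}\|,\qquad\|U_{j'}^\tr x^{(j')}\|\le\kappa\|x\|\quad\text{for all }j'>j .
\]
\end{lemma}
\begin{proof}
We use the following form of spherical concentration. Take a uniform unit vector in a space of dimension at least $k'$. Its projection onto a fixed subspace of dimension at most $s$ exceeds $t$ with probability at most $2s\exp(-k't^2/(2s))$.

Fix a block and drop the index $j$. For $l<b$, let $I_l$ be the span of the vectors $x_l$ and $O_l^\tr x_{l+1}$ that have occurred in disclosures of products with $O_l$. Let $I_b$ be the span of the vectors $x_b$ over all points submitted in this block. These spaces have dimension at most $2N_0$. By invariance of Haar measure, the undisclosed $O_l$ are conditionally independent given the history. Each is uniform among the orthogonal matrices with the known restriction to $I_l$.

We show that $\|\Pi_{I_l}u_l\|\le(l-1)\kappa/b$ when position $l$ is reached, where $\Pi$ denotes orthogonal projection. This holds for $l=1$, because $I_1=\{0\}$. Moves at position $l$ do not change $I_l$. Condition on everything up to and including part 1 of the active move at position $l$. This fixes $I_{l+1}$. Then
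\[
u_{l+1}=O_l\Pi_{I_l}u_l+\|\Pi_{I_l^\perp}u_l\|\,g,
\]
where $g$ is a uniform unit vector in $(O_lI_l)^\perp$. For $k$ of the stated size, $\|\Pi_{I_{l+1}}g\|\le\kappa/b$ except with probability $\nu/(2Tb)$. This proves the induction step. The case $l=b$ is the first claim.

A point submitted before block $j'$ is independent of $U_{j'}$. The second claim follows from concentration with $s=kb$ in $\RR^{d'}$, and a union bound.
\end{proof}

Take $\kappa=\zeta/(16R_1)$. On the event of Lemma~\ref{lem:game}, a point submitted in block $j$ with $\|x\|\le4R_1$ satisfies
\begin{equation}\label{eq:flat}
\|w_{j'}(x)\|\le3\zeta/4\quad\text{for all }j'>j,\qquad|\xi_T(x)|\le a/2 .
\end{equation}
So the later functions $\phi_{j'}$ vanish near $x$.

One active move at $x$ determines the values and gradients of $\phi_1,\dots,\phi_j$ there. At most $b-1$ active moves at $x$ finish the block and determine their Hessians too. We can therefore run any query algorithm as a player, answering it with the later functions omitted. On the event of the lemma, induction over the queries shows that these answers are the true ones.

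In particular, suppose an algorithm makes $N$ vector queries and $H$ matrix queries, with
\begin{equation}\label{eq:budget}
N+(b-1)H<T(b-1).
\end{equation}
Then its output can be submitted as an idle move before the game ends. With probability at least $1-\nu$, the output obeys the conclusions of Lemma~\ref{lem:game}.

\begin{proof}[Proof of Theorem \ref{th:low}]
We fix the public seed, draw a random instance, and average over the seed at the end. We may assume that $C$ is below the claimed bound. Then all dimensions below are polynomial in $n,m,Q,Z$. Extra coordinates can be left unused.

\emph{Event-triggered protocols.} Take $R_1=R/\sqrt n$, $b=\lceil m\rceil+1\le3m$ and $T=\lceil2C/(nm)\rceil+1$. Give each agent an independent chain on its own set of coordinates. Let $f_i=(M/c_2)\tilde f$, with $f=c_1^{-1}\sum_j\phi_j$ built from that chain. Then Assumptions \ref{as:f} and \ref{as:R} hold, and $\min F=0$.

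Fix a pattern $s\in\{0,1\}^Z$ of replies and silences, an agent $i$, and the other agents' functions. Force the protocol to follow $s$. Stop it, with output $0$, before the cost of agent $i$ exceeds $2C/n$. This is a deterministic query algorithm for chain $i$. It satisfies \eqref{eq:budget}, since
\[
N+(b-1)H\le\frac{b-1}m(N+mH)\le(b-1)\frac{2C}{nm}.
\]
Choose $\nu=2^{-Z}/(10n)$. With probability at least $9/10$, the good event holds for all pairs $(s,i)$ at once.

The actual run follows some pattern, whatever the trigger rules are. In that run at least half of the agents have cost at most $2C/n$. For each of them, \eqref{eq:gap} and \eqref{eq:flat} bound $f_i$ from below at the output. A successful protocol must therefore have
\[
\varepsilon=\Omega\Big(\frac{MR^3}{n^{3/2}m^3T^{7/2}}\Big),\qquad\text{that is,}\qquad C+nm=\Omega\big(n^{4/7}m^{1/7}Q^{2/7}\big).
\]

It remains to show that $C\ge nm$. Suppose $C<nm$. Repeat the argument with $T=1$, $\kappa=1/2$ and the quadratic functions $f_i=\Lambda\|w_1\|^2$, where $\Lambda$ is arbitrary. No truncation or restriction on norms is needed here.

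Some agent has cost below $m$. It sends no matrix message and fewer than $b-1$ vector messages, so \eqref{eq:budget} holds. With probability at least $9/10$, the output satisfies $|\ip{u_{1,b}}{x_{1,b}}|\le\|x_{1,b}\|/2$ in that agent's chain. Then
\[
\sqrt b\,\|w_1(x)\|\ge\|x_{1,b}-au_{1,b}\|\ge a/2 .
\]
So the error is at least $\Lambda a^2/(4bn)$, which exceeds $\varepsilon$ for large $\Lambda$. This is a contradiction.

\emph{Polling protocols.} Use one chain with $R_1=R$, $b=2$ and $T=\max\{9,\lceil16C/n\rceil\}$. Give each block $j$ an independent uniform owner $o_j\in\{1,\dots,n\}$. Let $f_i=(M/c_2)\tilde f$, with $f=c_1^{-1}\sum_{j:o_j=i}\phi_j$. Again the assumptions hold, and $\min F=0$.

In block $j$, simulate a query to $o_j$ by an active move, which ends the block. Simulate any other query by an idle move. For fixed owners this defines a player, so Lemma~\ref{lem:game} applies with $\nu=1/10$.

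The simulated answers reveal nothing about later owners. Within block $j$, a query to another agent only excludes that agent as the owner. Extend the protocol by cyclic polling after it stops. Given the earlier blocks, each block then takes at least $n/2$ queries with probability at least $1/2$.

Finishing all blocks within $C\le nT/16$ queries allows at most $T/8$ such long blocks. By the Azuma--Hoeffding inequality, this has probability at most $e^{-9T/32}<1/10$. Thus, with probability at least $4/5$, the output is submitted before the game ends and the event of Lemma~\ref{lem:game} holds. By \eqref{eq:gap} and \eqref{eq:flat}, its error is $\Omega(MR^3/(nT^{7/2}))$. Hence $C+n=\Omega(n^{5/7}Q^{2/7})$. Since $C\ge nm\ge n$, the proof is complete.
\end{proof}

\section{Proof of Corollary \ref{cor:main} and Corollary \ref{cor:sc}}
\begin{proof}[Proof of Corollary \ref{cor:main}]
The lower bounds are Theorem~\ref{th:low}. The upper bound on $\mathsf P$ follows from Theorem~\ref{th:poll}, by stopping at three times the bound on the expected cost.

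In Theorem~\ref{th:et}, take $T=\lceil T_*\rceil$ with $T_*=(Qn^{-3/2}\hat m^{-3})^{2/7}$. Put $Y=n^{4/7}\hat m^{1/7}Q^{2/7}$. Then
\[
n\hat mT_*=Y,\qquad n^{1/2}Q^{1/3}T_*^{-1/6}=Y,\qquad n^{3/4}Q^{1/4}T_*^{1/8}=(\sqrt n/\hat m)^{1/4}\,Y\le Y .
\]
So $\mathsf E=\tO(nm+n^{3/4}Q^{1/4}+Y)$. This is the stated bound for $m<\sqrt n$.

If $T_*\ge1$, then $nm$ and $n^{3/4}Q^{1/4}$ are both at most $Y$. If $T_*<1$ and $m\ge\sqrt n$, then $n^{3/4}Q^{1/4}\le n^{9/8}m^{3/4}\le nm$. This gives the bound for $m\ge\sqrt n$ and both statements about $\mathsf P/\mathsf E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sc}]
In run $j\ge0$, move the origin to the previous output. Use the radius $R_j=2^{-j}R$ and the accuracy $\varepsilon_j=vR_j^2/8$. By strong convexity, the output lies within $R_j/2$ of the minimizer. The run has $Q_j=\max\{1,8MR_j/v\}$, after enlarging $M$ if necessary. Summing the costs $\tO(nm+n^{4/7}m^{1/7}Q_j^{2/7})$ over $j<k$ gives the claim.
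\end{proof}

\end{document}
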